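# NESTED MODEL SELECTION IN LINEAR CONTEXTUAL BANDITS VIA PINNING AND PROBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear contextual bandit with $K$ arm intercepts, horizon $n$, and a contextual parameter lying in an unknown member of a chain of subspaces. Let $p_*$ be $K$ plus the dimension of that subspace. The algorithm SSC-UCB has gap-free regret $\widetilde O(p_*\sqrt{n/K})$, which exceeds the oracle rate $\sqrt{p_*n}$ by a factor $\sqrt{p_*/K}$. For i.i.d. contexts with an arbitrary unknown law, we reduce this factor to
$$\min\Big\{\sqrt{p_*/K},\ K^{1/4}+(p_*/K)^{1/6},\ \sqrt K\Big\},$$
up to an additive term polynomial in $p_*$. The bound of SSC-UCB is also kept at every horizon. If the arms have centered contexts with a common covariance, we obtain the oracle rate for the simple model and the first contextual model simultaneously, in every dimension and with the same additive term. This closes the gap in the leading term for two-level hierarchies. The main tool is an entropy bound for the mean features of policies.

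## 1 INTRODUCTION

A learner who acts on contextual features rarely knows how many of them matter. We study this uncertainty in the reward model
$$g_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle+\eta_{i,t},\qquad i\in[K],\tag{1}$$
with known subspaces $\{0\}=V_0\subsetneq\dots\subsetneq V_L=\mathbb R^d$ of dimensions $d_\ell$. The true level $\ell^*$ is the first one containing $\theta^*$, and $p_*=K+d_{\ell^*}$. A learner told $\ell^*$ achieves regret $\widetilde O(\sqrt{p_*n})$. We call the factor by which an adaptive learner exceeds this rate its *price*.

Anonymous (2027) studied this problem. Their main result, Theorem 4, gives SSC-UCB a price of $\sqrt{p_*/K}$ with no dependence on the distance from $\theta^*$ to smaller subspaces. This is optimal when $d_{\ell^*}\le K$. They leave larger dimensions open.

**Motivating example.** A platform chooses among many nearly equivalent items. An overlooked combination of attributes makes about one item per visit better than the rest. The resulting loss occurs on every visit, but exploration spread over all items meets the effect only once in $K$ trials. A better test has to concentrate its exploration without knowing where the effect is.

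Our algorithm, SSP, does so through a dichotomy. An error that affects the value of some policy is either visible when a randomly chosen policy is played repeatedly, or correlated with one of a limited number of vectors and subspaces computable from contexts alone.

**Contributions.**

- Theorem 1 lowers the price for every hierarchy while keeping regret $\widetilde O(\sqrt{Kn})$ at level zero. It needs no eigenvalue bound, centering, or independence between arms.

| Range | Price of SSC-UCB | Price of SSP |
|---|---|---|
| $p_*\le K^{3/2}$ | $(p_*/K)^{1/2}$ | $(p_*/K)^{1/2}$ |
| $K^{3/2}\le p_*\le K^{5/2}$ | $(p_*/K)^{1/2}$ | $K^{1/4}$ |
| $K^{5/2}\le p_*\le K^4$ | $(p_*/K)^{1/2}$ | $(p_*/K)^{1/6}$ |
| $p_*\ge K^4$ | $(p_*/K)^{1/2}$ | $K^{1/2}$ |

- Theorem 2 removes the price, up to logarithms, at levels zero and one under the moment conditions of Anonymous (2027).
- Propositions 1 and 2 give the entropy bounds behind Theorem 2 and the two middle rows of the table.

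## 2 RELATED WORK

**Model selection in contextual bandits.** Chatterji et al. (2020) posed the two-level problem, and Anonymous (2027) gave counterexamples to their analysis. Muthukumar & Krishnamurthy (2022) state simultaneous optimality at both levels as their Objective 1. For nested linear classes and fixed $K$, Foster et al. (2019) obtain rates $n^{2/3}d_{\ell^*}^{1/3}$ and $n^{3/4}+\sqrt{d_{\ell^*}n}$ under an eigenvalue condition. Reward comparison (Pacchiano et al., 2020; Anonymous, 2027) gives $\sqrt n$ regret with linear dependence on dimension. We borrow that idea for short horizons. Zhu & Nowak (2022) and Marinov & Zimmert (2021) prove that adaptation is costly for large action sets and for general policy classes, respectively.

**Exploration and testing.** Our elimination scheme and one of its designs follow Dudík et al. (2011). The other designs use the argument of Kiefer & Wolfowitz (1960); see Ruan et al. (2021) for designs with random contexts. Quadratic tests needing only $\sqrt d$ samples appear in Kong & Valiant (2018), and Foster et al. (2019) applied them to model selection. Our division of samples among probes is Levin's work investment strategy (Goldreich, 2017). Proposition 1 uses the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

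## 3 PROBLEM SETUP AND GOALS

In each round the learner sees all $K\ge2$ contexts, chooses $A_t$, and receives $g_{A_t,t}$. We assume $|\mu_i|,\|\theta^*\|,\|\alpha_{i,t}\|\le1$. The noises are independent, centered, $\sigma$-sub-Gaussian, and independent of the contexts. With $f_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle$, the regret is
$$R_n=\sum_{t\le n}\big(\max_i f_{i,t}-f_{A_t,t}\big).$$

**Assumption 1.** The tuples $(\alpha_{1,t},\dots,\alpha_{K,t})$ are i.i.d. across rounds, with an unknown law.

**Assumption 2** (used only in Theorem 2)**.** Every arm satisfies $\mathbb E\alpha_{i,t}=0$ and $\mathbb E\alpha_{i,t}\alpha_{i,t}^\top=\Sigma$, for a common, possibly singular, matrix $\Sigma$.

Anonymous (2027) fixes two moments of the contexts but does not explicitly fix their law across rounds. A fixed law is the one hypothesis we add.

**Models.** Let $\mathcal D=\{K,2K,4K,\dots\}$. For $D\in\mathcal D$, let $U$ be an orthonormal basis of the largest $V_\ell$ with $d_\ell\le D$. *Model $D$* uses the features $x=(e_i,U^\top\alpha_i)$, which have dimension at most $2D$ and norm at most $\sqrt2$. It is *valid* if $D\ge d_{\ell^*}$. In that case the mean reward is $\langle\theta,x\rangle$ with $\|\theta\|\le\sqrt{K+1}$.

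**Phases.** Fix $\delta\in(0,1/2)$. Phases are indexed by $T\in\mathcal D$ and use
$$\Lambda=\lceil c_0\log(T/\delta)\rceil,\qquad G=T^{1/50},$$
where $c_0$ is sufficiently large in terms of $\sigma$. Other constants $c,C$ depend only on $\sigma$, and $\widetilde O$ hides constants and powers of $\log(Kn/\delta)$.

An event is *likely* if it fails with probability at most $(T\Lambda)^Ce^{-c\Lambda}$, conditionally on the history at which its objects are fixed. Each phase uses at most $(T\Lambda)^C$ such events. For large $c_0$ they all hold except with probability $\delta/(2T)$, and these probabilities sum to at most $\delta/2$.

**Policies.** Model $D$ is *admissible* in phase $T$ if $D\Lambda^{10}\le G$. Take a minimal $1/T$-net of the parameter ball of the largest admissible model, and let $\Pi_T$ be its greedy policies. Then $\log|\Pi_T|\le G$. If that model is valid, some $\pi^*\in\Pi_T$ has regret at most $3/T$ on every context.

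## 4 WHY A NEW TEST IS NEEDED

Suppose model $p$ can be checked against model $D$, to accuracy $\varepsilon$, in $F/\varepsilon^2$ rounds of $O(\varepsilon)$-optimal play. A regret budget of $\sqrt{pn}$ then detects errors larger than $F/\sqrt{pn}$. Estimating model $D$ gives $F=D$ and the rate of SSC-UCB. A single quadratic test of the total residual gives $F=p+K\sqrt D$. At $p=K$ and $D=K^2$, both lead to price $\sqrt K$.

The following propositions let us go below both. Let $\Pi$ be a finite family of probability distributions on a finite set $\Omega$. Attach a vector $\psi_\omega$ to each point, and write $m_\pi=\mathbb E_\pi\psi$.

**Proposition 1.** *Suppose $\|\mathbb E_\pi\psi\psi^\top\|_F\le\Phi$ for all $\pi\in\Pi$. For every integer $s\ge1$, the set $\{m_\pi\}$ has a net with at most $2|\Omega|^s$ points and squared radius $16\Phi\sqrt{\log|\Omega|/s}$.*

Approximating a mean by a sample average would involve the trace of the second moment. Proposition 1 needs only its Frobenius norm, which is the quantity governing quadratic tests.

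A test must also allow for the unknown parameters of the smaller model. Attach that model's features $\phi_\omega\in\mathbb R^r$, and define the matrix $J(\pi)$ by
$$u^\top J(\pi)u=\min_\beta\mathbb E_\pi\big(\langle u,\psi\rangle-\langle\beta,\phi\rangle\big)^2.$$

**Proposition 2.** *Suppose $\|J(\pi)\|_F\le\Phi$ for all $\pi\in\operatorname{conv}\Pi$, where $\Phi>0$. Let $s\ge1$ be an integer. Let the integer $\Lambda$ be at least a large universal multiple of*
$$\log\big(2+|\Omega|+r+\log|\Pi|+s\max_\omega\|\psi_\omega\|^2/\Phi\big),$$
*and put $\rho^2=\Lambda^2\Phi\,(s^{-1/2}+\sqrt r/s)$. There are a list $\mathcal W$ with $\log|\mathcal W|\le Cs\Lambda^2$, and at most $1+2\log|\Pi|$ subspaces of dimension at most $r$, with the following property. Every $m_\pi$, $\pi\in\Pi$, is within distance $\rho$ of $w+Y$ for some $w\in\mathcal W$ and one of these subspaces $Y$.*

The proofs are in Appendices A and B.

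## 5 ALGORITHMS

### 5.1 SSP: SUBSPACE SELECTION VIA PROBING

For $p\le D$, define
$$F(p,D)=\min\Big\{D,\ \ p+K\sqrt D,\ \ p+K^{1/3}D^{2/3}+\sqrt{KD}\,p^{1/4}\Big\}.\tag{2}$$
Note that $F(p,p)=p\le F(p,D)$. Appendix C constructs the following subroutine.

**Proposition 3.** *Let $p\le D$ be admissible, let $T^{-1/2}\le\varepsilon\le G^{-12}$, and let $\Pi\subseteq\Pi_T$ be nonempty. There is a procedure $\mathrm{Prune}(\Pi,p,D,\varepsilon)$ that plays mixtures of policies in $\Pi$ for at most $\Lambda^9F(p,D)/\varepsilon^2$ rounds. It either raises an alarm or returns a nonempty $\Pi'\subseteq\Pi$. The following are likely.*

*(a) If model $p$ is valid, there is no alarm.*

*(b) If model $D$ is valid, $\pi^*\in\Pi$, and there is no alarm, then $\pi^*\in\Pi'$ and every policy in $\Pi'$ has mean regret at most $13\varepsilon$ per round.*

SSP maintains a lower bound $\bar v$ on $v^*=\mathbb E\max_if_{i,t}$. A block run with *allowance* $a$ is interrupted as soon as its total reward after $h$ rounds is below $h\bar v-a$. $\mathrm{Trial}(D,a)$ runs a fresh SupLinUCB on model $D$ for $T$ rounds with allowance $a$.

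**Algorithm 1: SSP.** The input is a starting model $p_0\in\mathcal D$. Set $\bar v=-2$. For $T=K,2K,4K,\dots$:

1. **Main block**, with allowance $\Lambda^2G\sqrt{T/K}$. For admissible $p=p_0,2p_0,\dots$:
   - Set $\Pi=\Pi_T$ and $\varepsilon=G^{-12}$.
   - While $\varepsilon\ge\sqrt{p/T}$, take the largest admissible $D\ge p$ with $F(p,D)\le\varepsilon\sqrt{pT}$, replace $\Pi$ by $\mathrm{Prune}(\Pi,p,D,\varepsilon)$, and halve $\varepsilon$. On an alarm, move to the next $p$.
   - If there was no alarm, play a member of $\Pi$ for $T$ rounds and end the block successfully.
2. **Fallback**, if the main block did not succeed. Run $\mathrm{Trial}(D,2\Lambda\sqrt{DT})$ for $D=K,2K,\dots,T$ until one completes. If none does, play arbitrarily for $T$ rounds.
3. **Comparison.** Run $\mathrm{Trial}(D,\sqrt{KT})$ for each $D=K,2K,\dots,T$.

After each completed trial or successful main block, take the average reward of its last $T$ rounds and subtract $\sqrt{\Lambda/T}$. Replace $\bar v$ by this number if it is larger.

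**Theorem 1 (Regret of SSP).** *Under Assumption 1, SSP with $p_0=K$ satisfies, with probability at least $1-\delta$ and for all $n$,*
$$R_n=\widetilde O\big(\Psi\sqrt{p_*n}+p_*^{50}\big),\qquad\Psi=\min\Big\{\sqrt{\tfrac{p_*}K},\ K^{1/4}+\big(\tfrac{p_*}K\big)^{1/6},\ \sqrt K\Big\}.\tag{3}$$
*On the same event, $R_n=\widetilde O(p_*\sqrt{n/K})$ for all $n$. In particular, $R_n=\widetilde O(\sqrt{Kn})$ when $\ell^*=0$.*

The proof is in Appendix D.

**Remark 1.** Neither bound involves the ambient dimension, a subspace gap, or a minimum eigenvalue. At $d_{\ell^*}=K^2$, the leading term falls from $K^{3/2}\sqrt n$ to $K^{5/4}\sqrt n$. The oracle rate is $K\sqrt n$.

### 5.2 SSP+: TESTING THE SIMPLE MODEL FIRST

Assumption 2 makes the simple model easier to check in two ways. Pulling an arm twice and subtracting the rewards cancels its intercept, so Proposition 2 applies with $r=0$. Also, the best fixed arm has the same context covariance as every other arm, so it supplies reference data at little regret. SSP+, specified in Appendix E, uses both facts until it rejects the simple model and then starts SSP.

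**Theorem 2 (Regret of SSP+).** *Under Assumptions 1 and 2, with probability at least $1-\delta$ and for all $n$, SSP+ has regret $\widetilde O(\sqrt{Kn})$ if $\ell^*=0$. If $\ell^*\ge1$, then*
$$R_n=\widetilde O\Big(\min\Big\{\Psi,\sqrt{\tfrac{p_*}{K+d_1}}\Big\}\sqrt{p_*n}+p_*^{50}\Big).$$
*For $\ell^*=1$, the leading term is $\sqrt{(K+d_1)n}$ for all $K$ and $d_1$.*

## 6 COMPARISON WITH LOWER BOUNDS

Theorem 5 of Anonymous (2027) gives expected regret $\Omega(\sqrt{Kn})$ at level zero for $n\ge K$. It gives $\Omega(\sqrt{p_*n})$ when $d_{\ell^*}\ge2$ and $n\ge\max\{K,d_{\ell^*}^2\}$. Its instances have unit Gaussian noise and satisfy both of our assumptions. The leading terms of Theorem 2 at levels zero and one are therefore optimal up to logarithms. This covers the entire hierarchy when $L=1$.

## 7 LIMITATIONS

For general hierarchies we narrow the gap but do not close it. We do not know whether any polynomial price is necessary, and Theorem 1 gives no gain when $p_*\le K^{3/2}$. The exponent 50 is unoptimized, and the gain is proved only for correspondingly long horizons. The algorithms enumerate exponentially large sets. We do not treat context laws that change over time, or improve the separate gap-dependent bound of SSC-UCB.

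## 8 CONCLUSION

A linear model can be checked for errors in policy values more cheaply than by estimating a larger model or testing its total residual. This lowers the price of nested model selection and removes it from the leading term of the two-level problem.

## A PROOF OF PROPOSITION 1

Let $\rho$ be the stated radius. Choose a maximal subfamily whose means are pairwise more than $\rho$ apart. These means form a $\rho$-net, so it suffices to count them.

Draw $\pi$ uniformly from the subfamily, then draw $\omega_1,\omega_2,\dots$ independently from $\pi$. The conditional entropies $h_k=\mathrm H(\omega_{k+1}\mid\omega_{1:k})$ lie in $[0,\log|\Omega|]$. By exchangeability,
$$h_k-h_{k+1}=I(\omega_{k+1};\omega_{k+2}\mid\omega_{1:k}).$$
Hence this mutual information is at most $\log|\Omega|/s$ for some $k<s$. Put $Z=\omega_{1:k}$ and $m_Z=\mathbb E[m_\pi\mid Z]$.

Let $P$ be the law of $(Z,\omega_{k+1},\omega_{k+2})$. Let $Q$ have the same law of $Z$ and the same conditional marginals, with the last two entries independent given $Z$. Then
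$$\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)\le\log|\Omega|/s.$$
For $X=\langle\psi_{\omega_{k+1}},\psi_{\omega_{k+2}}\rangle$, we have $\mathbb E_PX^2=\mathbb E\|\mathbb E_\pi\psi\psi^\top\|_F^2\le\Phi^2$. Convexity of the norm gives $\mathbb E_QX^2\le\Phi^2$ as well. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\|m_\pi-m_Z\|^2&=\mathbb E_PX-\mathbb E_QX\\&\le\Big(\sum(\sqrt P-\sqrt Q)^2\Big)^{1/2}\Big(\sum X^2(\sqrt P+\sqrt Q)^2\Big)^{1/2}\\&\le2\Phi\sqrt{\log|\Omega|/s}=\rho^2/8.\end{aligned}$$
By Markov's inequality, at least half of the selected means are within $\rho/2$ of some value of $m_Z$. There are at most $|\Omega|^s$ such values, and each is that close to at most one selected mean. ∎

## B PROOF OF PROPOSITION 2

The standard tools used below, Lemmas 3–6, are stated in Appendix F.

For $r=0$, apply Proposition 1. Otherwise set $\kappa=\max\{1,r/s\}$. It suffices to cover a $7/16$ fraction of $\Pi$ with one subspace and one list. Repeating on the uncovered distributions finishes in at most $1+2\log|\Pi|$ steps.

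Let $\bar\pi$ be the average of $\Pi$, and discard points outside its support. Replace the coordinates of $\phi$ by an orthonormal basis of their span in $L^2(\bar\pi)$. This does not change $J$. Set
$$A=\mathbb E_{\bar\pi}\psi\phi^\top,\quad Y=\operatorname{range}A,\quad h_u=\langle u,\psi-A\phi\rangle,\quad f_\beta=\langle\beta,\phi\rangle.$$
For a finite measure $\varpi$, write $\|\cdot\|_\varpi$ for its $L^2$ norm and $\Gamma_\varpi=\int\phi\phi^\top d\varpi$. Define the seminorm
$$[h]_\varpi^2=\min_\beta\big\{\|h-f_\beta\|_\varpi^2+\kappa\|\beta\|^2\big\},\tag{4}$$
and let $J_\kappa(\varpi)$ be the matrix of the quadratic form $u\mapsto[h_u]_\varpi^2$.

**Forming cells.** The average of $\operatorname{tr}\Gamma_\pi$ is at most $r$. Retain the distributions with $\operatorname{tr}\Gamma_\pi\le8r$, which are at least $7/8$ of $\Pi$.

For such a $\pi$, consider the random matrix equal to $8r\phi_\omega\phi_\omega^\top/\|\phi_\omega\|^2$ with probability $\pi(\omega)\|\phi_\omega\|^2/(8r)$, and zero otherwise. Its mean is $\Gamma_\pi$. By Lemma 3, some average $N_\pi$ of $8s\Lambda$ realizations makes $N_\pi+\kappa I$ and $\Gamma_\pi+\kappa I$ comparable within a factor two.

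Group the distributions by $N_\pi$. There are at most $(|\Omega|+1)^{8s\Lambda}$ cells. If $\pi_c$ is the average of cell $c$, each $\pi$ in that cell satisfies
$$\Gamma_\pi\preceq4H_c,\qquad H_c:=\Gamma_{\pi_c}+\kappa I.\tag{5}$$

**Removing a few directions.** Let $\beta_c(u)$ minimize (4) for $h_u$ and $\pi_c$. It is linear in $u$. The matrix $\Gamma_{\pi_c}$ has at most $8r/\kappa\le8s$ eigenvalues above $\kappa$. Let $P_c$ project onto those $u\in Y^\perp$ for which $\beta_c(u)$ is orthogonal to the corresponding eigenvectors. Its range has codimension at most $8s$ in $Y^\perp$.

Fix $u$ in this range and $\pi$ in the cell. Let $a=[h_u]_{\pi+\pi_c}$, with minimizer $\beta$. The objective (4) for $\pi_c$ is at most $a^2$ at $\beta$. Completing the square gives
$$\|\beta-\beta_c(u)\|_{H_c}^2\le a^2,\qquad\|\beta_c(u)\|_{H_c}^2\le2\kappa\|\beta_c(u)\|^2\le2a^2.$$
By (5), $\|f_\beta\|_\pi\le2(1+\sqrt2)a$. Since $\|h_u-f_\beta\|_\pi\le a$, we get $\|h_u\|_\pi\le6a$. As $h_u=\langle u,\psi\rangle$ for $u\in Y^\perp$, it follows that
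$$P_c\,\mathbb E_\pi[\psi\psi^\top]\,P_c\preceq36\,P_cJ_\kappa(\pi+\pi_c)P_c.\tag{6}$$

**Pooling distributions.** Draw a retained $\pi$ uniformly and put $\varpi=\pi+\pi_c$, where $c$ is its cell. Then $\mathbb E\varpi\le3\bar\pi$. Take $k=\lceil\kappa\Lambda\rceil$ independent copies $\varpi_j$.

The matrix of $\beta\mapsto[f_\beta]_\varpi^2$ is bounded by both $\Gamma_\varpi$ and $\kappa I$, so its mean is at most $3I$. By Lemma 3 with $\lambda=1$, with probability at least $3/4$,
$$\frac1k\sum_j[f_\beta]_{\varpi_j}^2\le7\|\beta\|^2\quad\text{for all }\beta.$$
Orthogonality gives $\|\beta\|\le\|h_u-f_\beta\|_{\bar\pi}$. On the displayed event, for all $u$ and $\beta$,
$$\frac1k\sum_j[h_u]_{\varpi_j}^2\le\frac2k\sum_j\|h_u-f_\beta\|_{\varpi_j}^2+14\|h_u-f_\beta\|_{\bar\pi}^2=18\|h_u-f_\beta\|_{\pi'}^2,$$
where $\pi'=(\frac2k\sum_j\varpi_j+14\bar\pi)/18$ belongs to $\operatorname{conv}\Pi$. Minimizing over $\beta$ gives $\frac1k\sum_jJ_\kappa(\varpi_j)\preceq18J(\pi')$.

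Positive semidefinite matrices have nonnegative inner products, so
$$\frac1k\sum_j\|J_\kappa(\varpi_j)\|_F^2\le18^2k\Phi^2.$$
On this event, at most a quarter of the copies have $\|J_\kappa(\varpi_j)\|_F>36\sqrt k\,\Phi$. Taking expectations shows that at most half of the retained distributions have this property. Discard them. At least $7/16$ of $\Pi$ remains.

**Counting.** In each cell, (6) allows us to apply Proposition 1 to the vectors $P_c\psi$ with bound $36^2\sqrt k\,\Phi$. The resulting net has at most $2|\Omega|^s$ points and squared radius at most $C\Lambda\Phi\sqrt{\kappa/s}\le\rho^2/4$.

The remaining component of $m_\pi$ outside $Y$ lies in a fixed space of dimension at most $8s$, and has norm at most $\max_\omega\|\psi_\omega\|$. It has a $\rho/2$-net with $e^{Cs\Lambda}$ points. Take all sums from these two nets, over all cells. This list has logarithmic size at most $Cs\Lambda^2$. ∎

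## C PROOF OF PROPOSITION 3

Call a random vector a *$\tau$-error* if, conditionally on a likely design, it is the sum of a fixed vector of norm at most $2\sqrt{\Lambda/\tau}$ and a centered sub-Gaussian vector with variance proxy $C/\tau$. Linear contractions preserve this property.

**Lemma 1 (Quadratic test).** *Let $\hat w,\hat w'$ estimate $w$ with independent $\tau$-errors, in dimension at most $T$. Fix $M\succeq0$ with $\|M\|_F\le1$, and reject if $\hat w^\top M\hat w'>9\Lambda/\tau$. Acceptance is likely if $w=0$. Rejection is likely if $w^\top Mw\ge\Lambda^2/\tau$.*

*Proof.* Put $b=\sqrt{\Lambda/\tau}$ and $a^2=w^\top Mw$. Condition on both designs, and let $\xi,\xi'$ be the sub-Gaussian parts. It is likely that all coordinates of $\xi$ in an eigenbasis of $M$ have magnitude at most $b$, so $\|M\xi\|\le b$. Given $\xi$, it is then likely that $|\xi^\top M\xi'|\le b^2$.

Each of the two terms linear in the noise is likely at most $(a+2b)b$ in magnitude. The biases contribute at most $4ab+4b^2$. Thus $|\hat w^\top M\hat w'-a^2|\le6ab+9b^2$, which proves both claims when $\Lambda\ge81$. ∎

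A *local experiment* for an admissible $D$ consists of:

- a set $\Omega$ of at most $T^2$ points, and a family $\Pi$ of at most $e^G$ distributions on it;
- vectors $z_\omega=(\phi_\omega,\psi_\omega)$ of dimension at most $2D$ and norm at most $T$, with $\phi_\omega\in\mathbb R^r$;
- matrices $S_\pi=\mathbb E_\pi zz^\top+S_0$, for a fixed $S_0\succeq I/T$;
- an unknown parameter $\vartheta=(\beta,\zeta)$.

We require $\|m_\pi\|\le3\sqrt K$ and $\vartheta^\top S_\pi\vartheta\le G^6$ for all $\pi\in\Pi$. Two operations are available at a chosen cost $\tau\in[G^{-6},G^4]$, each using fresh data. A *probe* of $\pi\in\operatorname{conv}\Pi$ returns $\hat\vartheta$ such that $S_\pi^{1/2}(\hat\vartheta-\vartheta)$ is a $\tau$-error. A *reference measurement* returns $\zeta$ plus a $\tau$-error.

**Lemma 2 (Certification).** *For each integer $1\le s\le D$, there is a test that likely accepts if $\zeta=0$ and likely rejects if $\max_\pi|\langle\zeta,m_\pi\rangle|>1/2$. It uses two reference measurements of cost $\tau_1$ and probes of total cost at most $2\Lambda^2\tau_0$, where*
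$$\tau_1=\Lambda^4K(s+\sqrt r),\qquad\tau_0=2\Lambda^6D\,(s^{-1/2}+\sqrt r/s).$$

*Proof.* **The design.** Define $J_\pi$ by $u^\top J_\pi u=\min_b(b,u)^\top S_\pi(b,u)$. Then $J_\pi\succeq J(\pi)$ and $J_\pi\succeq I/T$. By contraction, a probe estimates $J_\pi^{1/2}\zeta$ with a $\tau$-error.

Let $B$ maximize the determinant on the compact set
$$\operatorname{conv}\big\{J_\pi^{1/2}MJ_\pi^{1/2}:\ \pi\in\operatorname{conv}\Pi,\ M\succeq0,\ \|M\|_F\le1\big\}.$$
Write $B=\mathbb E_{(\pi,M)\sim\chi}J_\pi^{1/2}MJ_\pi^{1/2}$ for a finitely supported $\chi$. Lemma 5, maximized over $M$, gives
$$\|B^{-1/2}J_\pi B^{-1/2}\|_F=\|J_\pi^{1/2}B^{-1}J_\pi^{1/2}\|_F\le2D\tag{7}$$
for every mixture $\pi$. In particular, $\|B^{-1}\|\le2DT$.

**The cover.** Apply Proposition 2 to $B^{-1/2}\psi$ with $\Phi=2D$, so that $\rho^2=\tau_0/\Lambda^4$. Back in the original coordinates, every mean has the form $m=w+y+e$. Here $w$ is listed, $y$ lies in a listed subspace $Y$, and $\|e\|_{B^{-1}}\le\rho$.

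We also need the first two pieces to be short. Put $Q=(I+\rho^2B/K)^{-1}$. Diagonalizing $B$ and using $a/(1+a)^2\le1/4$ gives
$$\|Qe\|\le\sqrt K/2,\qquad\|Qe\|_{B^{-1}}\le\rho,\qquad\|(I-Q)m\|_{B^{-1}}\le3\rho/2.$$
Hence $Q(w+y)=Qm-Qe$ has norm at most $4\sqrt K$, and is within $3\rho$ of $m$ in the $B^{-1}$ norm.

Replace each $Y$ by $QY$. For each pair $(w,Y)$, list the component of $Qw$ orthogonal to $QY$, unless its norm exceeds $4\sqrt K$. The new list has at most $\exp(s\Lambda^3)$ entries, and every mean now satisfies
$$m=w+y+e,\qquad\|w\|,\|y\|\le4\sqrt K,\qquad\|e\|_{B^{-1}}\le3\rho.\tag{8}$$

**The reference tests.** Let $\hat\zeta$ be one reference measurement. A union bound makes it likely that $|\langle\hat\zeta-\zeta,w\rangle|\le C/\sqrt\Lambda\le1/10$ throughout the list. Reject if some $|\langle\hat\zeta,w\rangle|>1/10$. Acceptance then implies $|\langle\zeta,w\rangle|\le1/5$.

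If $r>0$, also apply Lemma 1 to the two reference measurements for each listed subspace, taking $M$ to be its projector divided by $\sqrt r$. Acceptance implies that the projection of $\zeta$ has squared norm at most $1/(\Lambda^2K)$. Thus $|\langle\zeta,y\rangle|\le4/\Lambda$ in (8).

**The probes.** Let $k$ be the largest integer with $\tau_02^{-k}\ge G^{-6}$. Then $0\le k\le\Lambda-2$. For each $j=0,\dots,k$, draw $\Lambda2^j$ independent pairs from $\chi$. For each pair, apply Lemma 1 to $J_\pi^{1/2}\zeta$ using two probes of cost $\tau_02^{-j}$. The total cost is at most $2\Lambda^2\tau_0$.

Under $\chi$, consider
$$X=\frac{\tau_0}{\Lambda^2}\,\zeta^\top J_\pi^{1/2}MJ_\pi^{1/2}\zeta\le\frac{\tau_0G^6}{\Lambda^2}\le2^k.$$
We have $X\le1+\sum_{j=0}^k2^j\mathbf 1\{X\ge2^j\}$. If $\mathbb EX\ge\Lambda$, some $j$ therefore satisfies $\Pr(X\ge2^j)\ge2^{-j}$. Such a pair is drawn at scale $j$ except with probability $e^{-\Lambda}$, and its test likely rejects.

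Acceptance thus implies $\zeta^\top B\zeta\le\Lambda^3/\tau_0$, and so $|\langle\zeta,e\rangle|\le3/\sqrt\Lambda$ in (8). The three bounds sum to less than $1/2$. If $\zeta=0$, all the tests likely accept. ∎

*Proof of Proposition 3.* If $F(p,D)=D$, first replace $p$ by $D$. Write $F=F(p,D)$ and $N=\lceil\varepsilon^{-2}\rceil$. Let $x$ be the features of model $D$. Let $\Theta_p$ be the subspace of parameters belonging to model $p$, of dimension $r\le2p$. For the accuracy claims, assume model $D$ is valid. The number of rounds does not depend on this assumption.

**Step 1: localization.** Collect $N$ context tuples while playing any member of $\Pi$. For each mixture, form the empirical second moment of $x$ and add $\lambda I$, where $\lambda=G^2\varepsilon^2$. Since $N\lambda\ge G^2$, Lemma 3 and a union bound over $\Pi$ show that all these matrices are within a factor two of their population versions.

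Let $H$ be the one with the largest determinant. Play its mixture for $N$ rounds, and compute the ridge estimate $\theta_1$ with parameter $\lambda$. Lemma 4 gives
$$\|\theta_1-\theta\|_H\le2G\varepsilon\sqrt{K+1}+\varepsilon\sqrt{2D\Lambda}\le G^2\varepsilon.$$
Choose $\theta_0\in\Theta_p$ with $\|\theta_0-\theta_1\|_H\le G^2\varepsilon$, and raise an alarm if there is none. Set
$$\vartheta=H^{1/2}(\theta-\theta_0)/\varepsilon,\qquad z=H^{-1/2}x\,\mathbf 1\{\|H^{-1/2}x\|\le G^4\}.$$
Then $\|\vartheta\|\le2G^2$. If model $p$ is valid, there is no alarm and $\vartheta\in\mathcal N:=H^{1/2}\Theta_p$.

**Step 2: probes.** Collect $N$ fresh context tuples, and let $\Omega=[N]\times[K]$. Each policy induces a distribution on $\Omega$ with all masses at most $1/N$. From now on, $\mathbb E_\pi$ denotes this empirical expectation.

Lemma 5 and Lemma 3, applied to both batches, give $\mathbb E_\pi\|H^{-1/2}x\|^2\le8D\le G$. Hence
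$$\mathbb E_\pi\big|\langle\vartheta,H^{-1/2}x-z\rangle\big|\le2G^2\cdot G/G^4=2/G.\tag{9}$$
Put $S_\pi=\mathbb E_\pi zz^\top+G^{-8}I$. Its trace is at most $2G$, so $\vartheta^\top S_\pi\vartheta\le G^6$. Because $N\ge G^{24}$, Lemma 3 makes every $S_\pi$ at most twice its population version.

To probe $\pi$ at cost $\tau$, play it for $\lceil\tau/\varepsilon^2\rceil\ge G^{18}$ rounds. Regress $(g-\langle\theta_0,x\rangle)/\varepsilon$ on $z$ with ridge parameter $G^{-8}$, using response zero on truncated rounds. Lemma 4 bounds the bias by $4G^{-2}$ and the variance proxy by $4\sigma^2/\tau$. This is a $\tau$-error.

**Step 3: the reference design.** Let $\nu_1\in\operatorname{conv}\Pi$ maximize $\sum_\omega\log\nu_1(\omega)$, summing over points charged by some policy. Lemma 5 for diagonal matrices gives $\sum_\omega\pi(\omega)/\nu_1(\omega)\le KN$. Thus $\sum_\omega\pi(\omega)^2/\nu_1(\omega)\le K$, and Cauchy–Schwarz gives
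$$(\mathbb E_\pi h)^2\le K\,\mathbb E_{\nu_1}h^2\quad\text{for every function }h.$$
Let $\nu_2$ maximize the determinant of $S_\pi$ restricted to $\mathcal N$, and put $\nu=(\nu_1+\nu_2)/2$.

Change coordinates so that $S_\nu=I$ and $\mathcal N$ is spanned by the first $r$ coordinates. Write $z=(\phi,\psi)$ and $\vartheta=(\beta,\zeta)$. The two designs give
$$\|\mathbb E_\pi z\|^2\le2K,\qquad\mathbb E_\pi\|\phi\|^2\le2r\le4p.$$
Also $\|z\|\le G^8$ and $S_0\succeq G^{-10}I$. This is a local experiment, with probes of $\nu$ as reference measurements. If model $p$ is valid, then $\zeta=0$.

**Step 4: certification.** We certify $\max_\pi|\langle\zeta,m_\pi\rangle|\le1/2$, raising an alarm on rejection. There are three cases.

- If $F=D$, then $\psi$ has no coordinates and no test is needed.
- If $F=p+K\sqrt D<D$, apply Lemma 1 with $M=I/\sqrt{2D}$ and reference cost $\Lambda^3K\sqrt D$. Acceptance gives $\|\zeta\|^2\le\sqrt2/(\Lambda K)$, which suffices.
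- Otherwise $F<D$ equals the last entry of (2). Then $F^3\ge KD^2$ and $F^2\ge KD\sqrt p$, and the latter implies $K\sqrt p\le F$. Apply Lemma 2 with $s=\lceil F/K\rceil$. These inequalities give $\tau_1\le4\Lambda^4F$ and $\tau_0\le6\Lambda^6F$.

**Step 5: elimination.** Probe $\nu$ at cost $\Lambda^2p$ to obtain $\hat\beta$. It is likely that
$$|\langle\hat\beta-\beta,\phi_\omega\rangle|\le3\|\phi_\omega\|/\sqrt{\Lambda p}\quad\text{for all }\omega.$$
The mean of this error under any policy is at most $6/\sqrt\Lambda$. By (9) and Step 4, the estimate
$$\hat v(\pi)=\mathbb E_\pi\big[\langle\theta_0,x\rangle+\varepsilon\langle\hat\beta,\phi\rangle\big]$$
is within $\varepsilon$ of $\mathbb E_\pi\langle\theta,x\rangle$ for every $\pi\in\Pi$.

Return the policies whose estimate is within $3\varepsilon$ of the largest. Since $\pi^*$ has regret at most $\varepsilon$ on every context, it survives. Every survivor has empirical mean regret at most $6\varepsilon$. The scalar case of Lemma 3 with $\lambda=\varepsilon$, and a union bound over $\Pi$, bound its population mean regret by $13\varepsilon$.

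The procedure uses at most $C\Lambda^8F/\varepsilon^2\le\Lambda^9F/\varepsilon^2$ rounds. ∎

## D PROOF OF THEOREM 1

We allow any $p_0\in\mathcal D$. Let $D_*$ be the smallest valid model with $D_*\ge p_0$, and set
$$\Xi=\max_{p\in\mathcal D,\ p_0\le p\le D_*}F(p,D_*)/\sqrt p.$$
Then $\sqrt{D_*}\le\Xi\le D_*/\sqrt{p_0}$. We prove, with probability at least $1-\delta/2$,
$$R_n=\widetilde O\big(\Xi\sqrt n+D_*^{50}\big)\qquad\text{and}\qquad R_n=\widetilde O\big(D_*\sqrt{n/K}\big).\tag{10}$$

For any stretch of $h$ rounds within a phase, martingale concentration makes two facts likely. Its total reward plus its regret is within $\sqrt{\Lambda h}$ of $hv^*$. Its regret is within $\sqrt{\Lambda h}$ of the sum of its conditional mean regrets. Consequently $\bar v\le v^*$ always, and a block with allowance $a$ has regret at most
$$h(v^*-\bar v)+a+\sqrt{\Lambda h}+4.\tag{11}$$

**The main block when $D_*$ is admissible.** By Proposition 3(a), $p$ never exceeds $D_*$. For a given $p$, put $\varepsilon_*=F(p,D_*)/\sqrt{pT}$, which lies in $[\sqrt{p/T},G^{-12}]$. Every call with $\varepsilon\ge\varepsilon_*$ uses a valid model $D$, so Proposition 3(b) applies inductively. Later calls only shrink $\Pi$.

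The first call takes at most $\Lambda^9DG^{24}\le\sqrt T$ rounds. Any later call takes at most $\Lambda^9\sqrt{pT}/\varepsilon\le\Lambda^9T$ rounds, and plays policies of mean regret at most $26\max\{\varepsilon,\varepsilon_*\}$. Its total mean regret is therefore at most
$$26\Lambda^9T\varepsilon_*\le26\Lambda^9\Xi\sqrt T.$$
The final policy has mean regret at most $26\Xi/\sqrt T$.

There are at most $\Lambda^2$ calls, so the regret of the block is at most $C\Lambda^{11}\Xi\sqrt T$. Since $\Xi\le G\Lambda^{-10}/\sqrt K$, the allowance is never exhausted. The block succeeds and leaves
$$v^*-\bar v=\widetilde O(\Xi/\sqrt T).\tag{12}$$

**The trials.** By Lemma 6, a trial of model $D_*$ earns at least $hv^*-2\Lambda\sqrt{D_*h}$ in its first $h$ rounds. It therefore completes if $a\ge2\Lambda\sqrt{D_*T}$. Minimizing over $h$ shows that it also completes if $a(v^*-\bar v)\ge\Lambda^2D_*$. Completion leaves $v^*-\bar v\le3\Lambda\sqrt{D_*/T}$.

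The comparison step thus ensures that every phase ends with
$$v^*-\bar v=\widetilde O(D_*/\sqrt{KT}).\tag{13}$$
If $T<D_*$, this follows directly from $v^*-\bar v\le4$.

The fallback never goes beyond model $D_*$, and it reaches arbitrary play only if $T<D_*$. Let $\gamma$ be the value of $v^*-\bar v$ at the start of the phase. By (11), Steps 2 and 3 cost $\widetilde O(T\gamma+\sqrt{D_*T})$.

**The main block when $D_*$ is not admissible.** Now $G<D_*\Lambda^{10}$. The block has length $\widetilde O(T)$, so (11) bounds its regret by $\widetilde O(T\gamma+D_*\sqrt{T/K})$.

**Summing over phases.** Each completed phase lasts between $T$ and $\widetilde O(T)$ rounds. If $n<K$, then $R_n\le4\sqrt{Kn}$. Otherwise every phase reached by round $n$ has $T\le2n$.

Bounding $\gamma$ by (13) from the preceding phase gives the second bound in (10); in the first phase, use $\gamma\le4$. If $D_*$ is admissible in both the current and the preceding phase, (12) gives phase regret $\widetilde O(\Xi\sqrt T)$. All other phases have $T=\widetilde O(D_*^{50})$. This gives the first bound.

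For $p_0=K$, we have $D_*\le2p_*$. Substituting each entry of (2), with $K\le p\le D_*$, gives $\Xi=O(\Psi\sqrt{p_*})$. ∎

## E PROOF OF THEOREM 2

Write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$, and $\gamma=v^*-\mu^*$. SSP+ runs the following phases for $T\in\mathcal D$ until its first alarm. It then starts SSP with $p_0$ equal to the smallest element of $\mathcal D$ that is at least $d_1$.

**Estimating the intercept gaps.** For $k=0,1,\dots$ while $2^{-k}\ge\sqrt{K/T}$, pull each remaining arm $\Lambda4^k$ times, regardless of the contexts. The sample means are likely within $2^{-k-1}$ of the intercepts. Remove each arm trailing the best sample mean by more than $2^{1-k}$, and assign it $c_i=2^{-k}$. Assign $c_i=0$ to the survivors, choose one survivor $\hat\imath$, and pull it $T$ times.

The best arm survives, and every survivor of step $k$ has gap at most $3\cdot2^{-k}$. Hence
$$c_i\le\Delta_i\le6\max\{c_i,\sqrt{K/T}\}.\tag{14}$$
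These steps take $\widetilde O(T)$ rounds, whose gaps sum to $\widetilde O(\sqrt{KT})$.

**Paired pulls.** A paired pull selects an arm according to a policy, then repeats that arm in the next round. Given the first contexts and the arm, the first reward minus the second is $\langle\theta^*,\alpha\rangle$ plus centered noise of variance proxy $2\sigma^2+1$.

Throughout the phase, raise an alarm if the first $h$ such differences sum to less than $-\sqrt{\Lambda h}$. If $\theta^*=0$, it is likely that this never happens.

**A local experiment.** Do the following for each admissible $D$. Let $x=U^\top\alpha$ be the contextual features of model $D$, and put $\varepsilon=\sqrt{D/T}$ and $N_1=\Lambda^4T$. Pull $\hat\imath$ whenever contexts are being collected.

Let $H$ be the empirical second moment of $x$ over $N_1$ contexts of arm $\hat\imath$, plus $(\Lambda/N_1)I$. Lemma 3 and Assumption 2 give, for every arm,
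$$\mathbb E\big[H^{-1/2}x_ix_i^\top H^{-1/2}\big]\preceq2I.\tag{15}$$
When model $D$ is valid, put $\zeta=H^{1/2}U^\top\theta^*/\varepsilon$. By Lemma 4, ridge regression with parameter $\Lambda/N_1$ on $N_1$ paired pulls of $\hat\imath$ gives a reference measurement of cost $\Lambda^4D$. Its error likely has norm at most one. Take one such measurement and raise an alarm if its norm exceeds $G^2$. Otherwise $\|\zeta\|\le2G^2$.

Set $\psi=H^{-1/2}x\,\mathbf 1\{\|H^{-1/2}x\|\le G^4\}$. Collect a fresh batch of $\lceil\varepsilon^{-2}\rceil$ context tuples. For $\pi\in\Pi_T$, let $c(\pi)$ and $\hat c(\pi)$ be the population and batch means of $c_i$ under $\pi$. Lemma 3 makes $c(\pi)+\varepsilon$ and $\hat c(\pi)+\varepsilon$ comparable within a factor two, uniformly over $\Pi_T$.

Let $\Pi$ consist of the mixtures that follow $\pi$ with probability
$$q_\pi=\min\{1,\,4\varepsilon/(\hat c(\pi)+\varepsilon)\}$$
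and otherwise pull $\hat\imath$. Since $q_\pi c(\pi)\le8\varepsilon$, (14) shows that every mixture of these policies has mean intercept gap $O(\varepsilon)$.

Define $S_\pi$ and the probes as in Step 2 of Appendix C, using paired differences divided by $\varepsilon$ as responses. By (15) and Lemma 3, $S_\pi\preceq5KI$. This is a local experiment with $r=0$.

Apply Lemma 2 with $s=D/K$, and raise an alarm if it rejects. The required reference cost is exactly $\Lambda^4D$. The probes have total cost $\widetilde O(\sqrt{KD})$. They take $\widetilde O(T)$ rounds, whose intercept gaps sum to
$$\widetilde O(\sqrt{KD}/\varepsilon)=\widetilde O(\sqrt{KT}).$$

**Detection.** Suppose model $D$ is valid and $\gamma\ge3\varepsilon$. The population mean of $\langle\theta^*,\alpha\rangle$ under $\pi^*$ is at least
$$\gamma-\varepsilon+c(\pi^*)\ge\max\{2\varepsilon,(\hat c(\pi^*)+\varepsilon)/2\}.$$
Under $\hat\imath$ that mean is zero. So $\langle\zeta,H^{-1/2}x\rangle$ has population mean at least two under the member of $\Pi$ corresponding to $\pi^*$.

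By (15), truncation changes this mean by at most $2G^2\cdot2KD/G^4\le1/2$. The truncated variable is bounded by $2G^6$, and the batch has at least $G^{49}$ elements. Hoeffding's inequality, applied to $\pi^*$ and $\hat\imath$, shows that passing to the batch loses at most another $1/2$. The test in Lemma 2 therefore likely rejects.

**Regret.** Except for the first round of each pair, arms are chosen before the current contexts are seen. Those rounds have conditional mean reward $\mu^*-\Delta_{A_t}$. The alarm on paired differences ensures that the first rounds earn at most $\widetilde O(\sqrt T)$ less in total than the second rounds. Martingale concentration now bounds the regret of each phase by $\widetilde O(T\gamma+\sqrt{KT})$.

If $\theta^*=0$, then $\gamma=0$ and no alarm occurs. Summing over phases gives $\widetilde O(\sqrt{Kn})$.

Otherwise, let $D_*$ be the smallest valid model. If it is admissible in phase $T$, the next phase is reached only when $\gamma<3\sqrt{D_*/T}$. The regret before the alarm is therefore $\widetilde O(\sqrt{p_*n}+p_*^{50})$.

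After the alarm, apply (10). Since $(K+d_1)/2\le p_0\le D_*\le2p_*$, both $\Xi=O(\Psi\sqrt{p_*})$ and $\Xi=O(p_*/\sqrt{K+d_1})$ hold. Each of the two stages fails with probability at most $\delta/2$. ∎

## F TECHNICAL INEQUALITIES

**Lemma 3 (Matrix Chernoff; Tropp, 2012).** *Let $\hat\Gamma$ average $N$ i.i.d. positive semidefinite $q\times q$ matrices of norm at most $b$ and mean $\Gamma$. For $0<\lambda\le b$, with probability at least $1-2qe^{-cN\lambda/b}$,*
$$\tfrac12(\Gamma+\lambda I)\preceq\hat\Gamma+\lambda I\preceq2(\Gamma+\lambda I).$$

This is the matrix Chernoff inequality applied to $(\Gamma+\lambda I)^{-1/2}(X+\lambda I)(\Gamma+\lambda I)^{-1/2}$, which has mean $I$ and norm at most $2b/\lambda$.

**Lemma 4 (Ridge regression).** *Let $x_1,\dots,x_N$ be i.i.d., of dimension at most $T$, with $\|x_k\|^2\le b$ and second moment $\Gamma$. Given this design, suppose the variables $y_k-\langle\theta,x_k\rangle$ are independent, centered, and sub-Gaussian with variance proxy $\varsigma^2$. For $\Lambda b/N\le\lambda\le b$, set*
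$$V=\tfrac1N\sum_kx_kx_k^\top+\lambda I,\qquad\hat\theta=V^{-1}\tfrac1N\sum_kx_ky_k.$$
*Fix $0\preceq S\preceq2(\Gamma+\lambda I)$. Given a likely design, $S^{1/2}(\hat\theta-\theta)$ is a fixed vector of norm at most $2\sqrt\lambda\|\theta\|$ plus a centered sub-Gaussian vector with variance proxy $4\varsigma^2/N$.*

*Proof.* Lemma 3 gives $S\preceq4V$. The bias $-\lambda S^{1/2}V^{-1}\theta$ has squared norm at most $4\lambda^2\theta^\top V^{-1}\theta\le4\lambda\|\theta\|^2$. The variance proxy matrix of the noise is at most $(\varsigma^2/N)S^{1/2}V^{-1}S^{1/2}\preceq(4\varsigma^2/N)I$. ∎

**Lemma 5 (Kiefer & Wolfowitz, 1960).** *Let $B$ maximize the determinant on a compact convex set of positive semidefinite $q\times q$ matrices that contains a positive definite matrix. Then $\operatorname{tr}(B^{-1}B')\le q$ for every $B'$ in the set.*

*Proof.* The derivative of $\log\det$ at $B$ in the direction $B'-B$ is $\operatorname{tr}(B^{-1}B')-q$, and it is nonpositive. ∎

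**Lemma 6 (SupLinUCB; Chu et al., 2011, in the form of Lemma 6 of Anonymous, 2027).** *Consider a valid model with $q$ features and a context sequence independent of the noise. With probability at least $1-\delta'$, SupLinUCB with horizon $T$ has regret at most*
$$32(1+\sigma)\log\big(32K(T+1)/\delta'\big)\sqrt{qh}$$
*in its first $h$ rounds, simultaneously for all $h\le T$.*

The trials use $\delta'=e^{-c\Lambda}$ with $c$ small enough that this bound is at most $\Lambda\sqrt{Dh}$.
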